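# Bullwhip Effect of Supply Networks without Returns: An Exact Solution and the Impact of Demand Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered network of order-up-to firms with lead time $L$ and moving-average window $P$, the layer-wise bullwhip effect (BWE) under IID demand rises to $1+2L/P$, provided that negative orders are allowed. We ask what replaces this limit when they are forbidden. Let $a=1+L/P$, and consider the steady-state variance of the total order of layer $l$ when all firms are identical.

(i) For one market with IID exponential demand, it is exactly $2a^l-1$ times the demand variance, so the layer-wise BWE *falls* to $\sqrt a$.

(ii) For one market with IID Gaussian demand clipped at zero, it has order $a^l/\sqrt l$. Gaussian AR(1) dependence or seasonality changes this by at most a polynomial factor.

(iii) For any number of markets whose demand is IID over time and whose total has a power-law tail of index $\alpha>2$, it has order $a^{l\alpha/(\alpha-1)}$ in every layered network.

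(iv) For unbounded IID demand with all moments finite, the geometric mean of the layer-wise BWEs has upper limit $\sqrt a$ in every layered network of subexponential width. The same holds for one market with bounded IID demand that has at least two positive values.

## 1. Introduction

The bullwhip effect is the growth of order variability from markets towards upstream suppliers (Lee et al., 1997). Yü, Cai and Gao (2022) studied it layer by layer in networks of order-up-to firms. They showed that the layer-wise BWE increases with the layer position and converges to the largest gain of a single firm over the frequencies present in demand. For IID demand this gain is $1+2L/P$.

Their model allows negative orders, that is, returns. This is a reasonable approximation while fluctuations are small relative to the mean order. However, the mean total order is the same in every layer, and the standard deviation grows exponentially. The limit is therefore approached in a regime where returns are almost as large as purchases. This raises two questions. What is the BWE of deep layers when firms cannot return goods? Which features of the network and of demand determine it?

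We make four contributions, all for layered networks in steady state.

**First**, we solve the nonlinear model for one market with IID exponential demand, obtaining the order distribution in every layer. The layer-wise BWE decreases with depth, and its limit is $\sqrt{1+L/P}$.

**Second**, for one market with clipped Gaussian demand, we show that the same growth rate holds with or without autocorrelation and seasonality. In the IID case we find the variance up to constant factors.

**Third**, for IID demand with a power-law tail and finite variance, we find the variance up to constant factors in every layered network. The rate depends on the tail index, which has no effect in the linear model.

**Fourth**, we show that $\sqrt{1+L/P}$ is the growth rate, as an upper limit, for all unbounded IID demand with finite moments and all networks of subexponential width. With one market, bounded demand with at least two positive values is also covered.

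Section 2 reviews related work. Section 3 gives the model, the propositions and their proofs. Section 4 evaluates the formulas, and Section 5 concludes. One long proof is deferred to the Appendix.

## 2. Literature Review

Analytical work on the multi-layer BWE mainly uses linear models. In the time domain, Lee et al. (1997) and Chen et al. (2000) derive order variances under costless returns. In the frequency domain, Dejonckheere et al. (2003) use transfer functions, which Ouyang and Daganzo (2006), Ouyang and Li (2010) and Yü et al. (2022) apply to chains and networks. Recently, Long et al. (2026) proved an exponential lower bound on the variance across tiers, again in a linear benchmark.

Forbidden returns have been studied in two ways. The first is simulation. Chatfield and Pritchard (2013) found that allowing returns markedly increases the BWE of a multi-stage chain, and Dominguez et al. (2015) extended the comparison to divergent networks. The simulator of Arief (2026) also truncates orders at zero. The second is nonlinear dynamics. Wang et al. (2014) study the oscillations of an inventory system without returns, and Lin et al. (2023) derive bullwhip expressions under shock and seasonal demand.

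Our work concerns random demand at arbitrary depth. We know of no earlier exact multi-layer solution, or determination of the growth rate, for this policy without returns. We borrow three classical tools: the stationary construction of Loynes (1962), the echelon stock of Clark and Scarf (1960), and the following inequality of Kingman (1962). If a random walk starts at zero and has IID increments of mean $-h<0$ and variance $s^2$, then its expected maximum is at most $s^2/(2h)$.

## 3. Methodology

### 3.1 Inventory Control Policy

The markets form a finite set $\mathcal L_0$, and the firms form finite layers $\mathcal L_1,\mathcal L_2,\dots$. Node $j\in\mathcal L_{l-1}$ sends a fixed share $w_{ji}\ge0$ of each order to firm $i\in\mathcal L_l$, with $\sum_iw_{ji}=1$. Every firm receives a positive share from some node.

The market demands $y_j(t)\ge 0$, $j\in\mathcal L_0$, are jointly stationary and ergodic. Their means $\mu_j$ are finite and positive, and the smallest is $\underline\mu$. "IID demand" means that the vector of market demands is IID over time. The markets may depend on each other.

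| Notation | Meaning |
|---|---|
| $r=L/P,\ a=1+r$ | policy parameters, with $L>0$ and integer $P\ge1$ |
| $y_i,\ v_i$ | order of firm $i$, and its inventory position after ordering |
| $q_i=\sum_jw_{ji}y_j$ | demand received by firm $i$, with mean $\mu_i$ |
| $Q_i(t)=\sum_{t-P<s\le t}q_i(s)$ | demand in the forecast window |
| $Y_l,\ V_l$ | sums of $y_i$ and $v_i$ over $\mathcal L_l$ |
| $D=Y_0,\ \mu$ | total market demand and its mean |
| $\mathcal F_t$ | history up to period $t$ |
| $c,\ C$ | positive constants independent of $l$ |

We write $f_l\asymp g_l$ if $cg_l\le f_l\le Cg_l$ for all large $l$.

We use the policy of Yü et al. (2022, Eq. 1), with each order replaced by its positive part. A firm reacts one period after it sees demand, so we shift the clock of layer $l$ by $l$ periods. The dynamics become

$$v_i(t)=\max\{v_i(t-1)-q_i(t),\ rQ_i(t)\},\qquad y_i(t)=v_i(t)-v_i(t-1)+q_i(t).\tag{1}$$

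Keeping only the second entry of the maximum gives the model with returns.

If $q_i$ is stationary and ergodic with $0<\mu_i<\infty$, then

$$v_i(t)=\sup_{s\le t}\Big\{rQ_i(s)-\sum_{s<\tau\le t}q_i(\tau)\Big\}\tag{2}$$

is finite by the ergodic theorem, and it is a stationary solution of (1). Any other solution merges with it in finite time, because the terms that involve the initial state tend to $-\infty$.

Sum the second equation of (1) over $T$ periods and divide by $T$. Since $v_i(T)/T\to0$ in probability, $\mathbb Ey_i=\mu_i$. We can therefore construct the steady state layer by layer, and we work in it throughout. With $J_l=V_1+\dots+V_l\ge0$, we have

$$\mathbb EY_l=\mu,\qquad J_l(t)-J_l(t-1)=Y_l(t)-D(t).\tag{3}$$

### 3.2 Metric for the Bullwhip Effect

The layer-wise BWE and its geometric mean over the first $l$ layers are

$$\Phi_l=\sqrt{\frac{\operatorname{var}Y_l}{\operatorname{var}Y_{l-1}}},\qquad \bar\Phi_l=\Big(\frac{\operatorname{var}Y_l}{\operatorname{var}D}\Big)^{1/(2l)}.$$

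With returns, $Y_l(t)=aY_{l-1}(t)-rY_{l-1}(t-P)$ in every layered network. For nonconstant IID demand of finite variance, both metrics then converge to $a+r=1+2L/P$.

### 3.3 Time Domain Analysis

Eq. (1) can be rewritten as

$$y_i(t)=\big(aq_i(t)-e_i(t)\big)_+,\qquad e_i(t)=v_i(t-1)-r\sum_{t-P<s<t}q_i(s).\tag{4}$$

The quantity $e_i(t)$ is known at time $t-1$. Since $v_i(t-1)\ge rQ_i(t-1)$, we have $0\le e_i(t)\le v_i(t-1)$. Summing over a layer gives $aY_{l-1}(t)-V_l(t-1)\le Y_l(t)\le aY_{l-1}(t)$. Hence

$$\big(D(t)-\Theta_l(t-1)\big)_+\le a^{-l}Y_l(t)\le D(t),\qquad \Theta_l(t):=\sum_{k=1}^la^{-k}V_k(t).\tag{5}$$

Splitting according to whether $D\le x$, and using (3) and (5), we get for every $x>0$

$$\mathbb EY_l^2\le a^lx\mu+a^{2l}\,\mathbb E[D^2;D>x].\tag{6}$$

Now suppose there is one market. Eq. (2) is homogeneous in $q_i$, so induction gives $y_i=(\mu_i/\mu)Y_l$ for $i\in\mathcal L_l$. The layer totals thus behave as a serial chain, whatever the structure. Index the firms of this chain by $k$. Composing (4) gives

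$$Y_l(t)=a^l\big(D(t)-\theta_l(t)\big)_+,\qquad \theta_l(t)=\sum_{k=1}^la^{-k}e_k(t)\in[0,\Theta_l(t-1)].\tag{7}$$

Layer $l$ therefore sees only the excess of current demand over a threshold set by the past. The threshold is complicated, but (3) fixes the mean excess at $\mu a^{-l}$.

If layer $k$ has its own parameters $L_k,P_k$, the same derivation applies with $a^l$ replaced by $A_l=\prod_{k\le l}(1+L_k/P_k)$, where $A_0=1$.

**Proposition 1.** *Suppose there is one market with IID exponential demand, and the parameters depend only on the layer. Then, for $x\ge0$,*

$$\Pr(Y_l>x)=\frac1{A_l}e^{-x/(\mu A_l)},\qquad \frac{\operatorname{var}Y_l}{\operatorname{var}D}=2A_l-1,\qquad \Phi_l^2=1+\frac{L_l}{P_l}+\frac{L_l/P_l}{2A_{l-1}-1}.$$

*For identical firms, $\Phi_l$ decreases strictly to $\sqrt{1+L/P}$.*

*Proof.* The demand $D(t)$ is independent of $\theta_l(t)\ge0$. By (7),

$$\Pr(Y_l>x)=\mathbb E\big[e^{-\theta_l/\mu}\big]\,e^{-x/(\mu A_l)}.$$

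Integrating over $x$ and using $\mathbb EY_l=\mu$ gives $\mathbb Ee^{-\theta_l/\mu}=1/A_l$. Hence $\mathbb EY_l^2=2\mu^2A_l$, and the remaining formulas follow from $\operatorname{var}D=\mu^2$. ∎

**Remark 1.** Layer $l$ orders in a fraction $1/A_l$ of the periods, although there is no fixed cost or batch size. A longer lead time in any downstream layer strictly lowers $\Phi_l$.

The reduction in variance is paid for in stock. For identical firms, Jensen's inequality gives $\mathbb E\theta_l\ge\mu l\log a$, so $\frac1l\sum_{k\le l}a^{-k}\mathbb EV_k\ge\mu\log a$. With returns, $\mathbb EV_k=L\mu$ in every layer.

From now on all firms are identical.

**Proposition 2.** *Suppose there is one market with $D(t)=(m(t)+\sigma\xi(t))_+$, where $\sigma>0$ and $(m,\xi)$ is stationary and ergodic. Assume that $m(t)$ is $\mathcal F_{t-1}$-measurable with $\Pr(|m(t)|>x)\le Ce^{-cx^2}$, and that $\xi(t)$ is standard normal and independent of $\mathcal F_{t-1}$.*

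*(i) For all large $l$, $\;c\,a^l/\sqrt l\le\operatorname{var}Y_l\le C\,a^l\sqrt l$. In particular, $\bar\Phi_l\to\sqrt a$.*

*(ii) If $m$ is constant, then $\operatorname{var}Y_l\asymp a^l/\sqrt l$.*

*Proof.* The upper bound in (i) is (6) with $x$ a large multiple of $\sqrt l$.

For the lower bound, let $g_n(x)=\mathbb E(\xi-x)_+^n$ and $\zeta=(\theta_l(t)-m(t))/\sigma$. Since $\theta_l\ge0$, Eq. (7) gives $Y_l=a^l\sigma(\xi-\zeta)_+$, with $\zeta$ independent of $\xi(t)$. By (3), $\mathbb Eg_1(\zeta)=\mu/(\sigma a^l)$.

Define $x_l$ by $g_1(x_l)=\mu/(2\sigma a^l)$, so that $x_l\le C\sqrt l$. Since $g_1$ is decreasing,

$$\mathbb E[g_1(\zeta);\zeta\le x_l]\ge\frac{\mu}{2\sigma a^l}.$$

The ratio $g_2/g_1$ is positive and continuous. It tends to infinity at $-\infty$ and is asymptotic to $2/x$ at $+\infty$. Thus $g_2(x)\ge c\,g_1(x)/\max(1,x)$, and

$$\mathbb EY_l^2=a^{2l}\sigma^2\,\mathbb Eg_2(\zeta)\ge c\,a^l/\sqrt l.$$

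Subtracting $\mu^2$ proves (i). The matching upper bound in (ii) is proved in the Appendix. ∎

**Remark 2.** Part (i) covers stationary Gaussian AR(1) demand, and periodic demand with a random time origin plus Gaussian noise, both clipped at zero. The resonant frequency, which sets the rate in the linear model, plays no role.

### 3.4 Impact of Network Structure and Demand Tails on BWE

We now allow any number of markets and arbitrary shares $w_{ji}$. Let $\delta_j=y_j$ for markets and $\delta_i=\sum_jw_{ji}\delta_j$ for firms. Thus $\delta_i$ is the market demand that would reach firm $i$ if all orders were passed on unchanged. Induction using (4) gives

$$\mathbb E\delta_i=\mu_i,\qquad \delta_i\le\mu_iD/\underline\mu,\qquad q_i\le a^{l-1}\delta_i\quad(i\in\mathcal L_l).$$

Suppose that $\Pr(D>x)\le Cx^{-\alpha}$ with $\alpha>2$. Then $\mathbb E[D^2;D>x]\le Cx^{2-\alpha}$. Take $x=a^{l/(\alpha-1)}$ in (6), and apply the same splitting to $q_i/\mu_i\le a^lD/\underline\mu$, which has mean one. This gives

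$$\mathbb EY_l^2\le Ca^{l\alpha/(\alpha-1)},\qquad \mathbb E(q_i/\mu_i)^2\le Ca^{l\alpha/(\alpha-1)}\quad(i\in\mathcal L_l),\tag{8}$$

with $C$ independent of the network.

**Proposition 3.** *Suppose demand is IID and $cx^{-\alpha}\le\Pr(D>x)\le Cx^{-\alpha}$ for large $x$, where $\alpha>2$. In every layered network,*

$$\operatorname{var}Y_l\asymp a^{l\alpha/(\alpha-1)},\qquad\text{so}\qquad\bar\Phi_l\to(1+L/P)^{\alpha/(2\alpha-2)}.$$

*The constants depend only on $L$, $P$ and the demand distribution.*

*Proof.* The upper bound is (8). For the lower bound, put

$$G_k=\sum_{i\in\mathcal L_k}\frac{\mathbb Eq_i^2}{\mu_i}.$$

Since $\sum_{i\in\mathcal L_k}\mu_i=\mu$, Eq. (8) gives $G_k\le Ca^{k\alpha/(\alpha-1)}$. Lemma 1 below then gives $\mathbb E\Theta_l\le x_l/2$, where $x_l=Ca^{l/(\alpha-1)}$. Hence $\Pr(\Theta_l\le x_l)\ge1/2$. By (5) and independence,

$$\mathbb EY_l^2\ge\tfrac12a^{2l}x_l^2\Pr(D>2x_l)\ge c\,a^{l\alpha/(\alpha-1)}.\qquad∎$$

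**Lemma 1.** *For IID demand of finite variance, $\mathbb E\Theta_l\le C\sum_{k=1}^la^{-k}G_k$, with $C$ independent of the network.*

*Proof.* Fix $l$ and positive numbers $c_1,\dots,c_l$ with sum at most one. Write $\Delta_i(s,t)=\sum_{s<\tau\le t}\delta_i(\tau)$. For $i\in\mathcal L_k$ with $1\le k\le l$, define

$$X_i(t)=\sup_{s\le t}\{rQ_i(s)-c_k\Delta_i(s,t)\},\qquad I_i=v_i+\sum_jw_{ji}I_j,\qquad H_i=X_i+\sum_jw_{ji}H_j,$$

with $I_j=H_j=0$ for markets. For $s\le t$ we have $X_i(s)\le X_i(t)+c_k\Delta_i(s,t)$. Induction on $k$ then gives

$$I_i(t)-I_i(t-1)=y_i(t)-\delta_i(t),\qquad H_i(s)\le H_i(t)+(c_1+\dots+c_k)\Delta_i(s,t).$$

We show by induction on $k$ that $I_i\le H_i$ at all times. Let $s\le t$ be the last period with $y_i(s)>0$, which exists by ergodicity. Then $v_i(s)=rQ_i(s)\le X_i(s)$, so $I_i(s)\le H_i(s)$ by the induction hypothesis. Therefore

$$I_i(t)=I_i(s)-\Delta_i(s,t)\le H_i(s)-\Delta_i(s,t)\le H_i(t).$$

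Summing over $i\in\mathcal L_l$ gives $V_l\le\sum_{k\le l}\sum_{i\in\mathcal L_k}X_i$.

It remains to bound $\mathbb EX_i$. We have

$$X_i(t)\le\sum_{n\ge0}\big(rQ_i(t-n)-c_k\mu_in/2\big)_++c_k\sup_{n\ge0}\{\mu_in/2-\Delta_i(t-n,t)\}.$$

For $S\ge0$ and $h>0$, $\sum_{n\ge0}(S-hn)_+\le S+S^2/(2h)$. By stationarity, the first term thus has mean at most $L\mu_i+L^2\,\mathbb Eq_i^2/(c_k\mu_i)$. By Kingman's inequality, the second has mean at most $\operatorname{var}(\delta_i)/\mu_i\le C\mu_i$. Since $\mu_i\le\mathbb Eq_i^2/\mu_i$, we obtain $\mathbb EV_l\le C\sum_{k\le l}G_k/c_k$.

Choose $c_k=(1-a^{-1/2})a^{-(l-k)/2}$. Then

$$a^{-l}\,\mathbb EV_l\le C\sum_{k\le l}a^{-(l-k)/2}\,a^{-k}G_k.$$

Summing this bound over the layers proves the lemma. ∎

**Proposition 4.** *Suppose demand is IID and $D$ has finite moments of all orders. Then $\limsup_l\bar\Phi_l=\sqrt{1+L/P}$ in each of the following cases:*

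*(i) $D$ is unbounded and $|\mathcal L_l|^{1/l}\to1$;*

*(ii) there is one market and the support of $D$ contains two distinct positive points.*

*In case (ii), moreover, $\sum_la^{-l}\operatorname{var}Y_l=\infty$.*

*Proof.* Eq. (8) holds for every $\alpha>2$, so the upper limit is at most $\sqrt a$.

(i) If it were smaller, then $\mathbb EY_l^2\le C\lambda^l$ for some $\lambda<a$. Since $\sum_{i\in\mathcal L_k}q_i^2\le Y_{k-1}^2$, the Cauchy–Schwarz inequality and (8) give

$$G_k\le\max_i\|q_i/\mu_i\|_2\sum_i\|q_i\|_2\le C\big(a^{k\alpha/(\alpha-1)}\,|\mathcal L_k|\,\lambda^k\big)^{1/2}.$$

Taking $\alpha$ large shows that $\sum_ka^{-k}G_k<\infty$. By Lemma 1, $\Theta_\infty=\lim_l\Theta_l$ is finite almost surely. Eqs. (3) and (5) now give, for every $l$,

$$\mu a^{-l}\ge\mathbb E\big(D(t)-\Theta_\infty(t-1)\big)_+.$$

The right side is positive, because $D(t)$ is unbounded and independent of the past. This is a contradiction.

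(ii) We work with the serial chain, where $G_k=\mathbb EY_{k-1}^2/\mu$. Suppose the series converges. Then $\Theta_\infty<\infty$ almost surely, by Lemma 1.

Choose $0<d_0\le d_1<d_2$ with $\Pr(d_0\le D\le d_1)>0$ and $\Pr(D\ge d_2)>0$. For suitable integers $n$ and $N$, the following event has positive probability:

$$\sum_{k>n}a^{-k}V_k(0)<\frac{d_2-d_1}2,\qquad J_n(0)\le Nd_0,\qquad D(1),\dots,D(N+1)\in[d_0,d_1].$$

On this event, (3) and $J_n\ge0$ force layer $n$ to order in some period of $[1,N+1]$. Let $\tau$ be the first such period. By (7), $\theta_n(\tau)<d_1$. The layers above $n$ receive no orders in $[1,\tau-1]$, so by (1) their positions do not change. Hence

$$\theta_\infty(\tau):=\lim_l\theta_l(\tau)<(d_1+d_2)/2.$$

It follows that $\Pr(\theta_\infty(t)<(d_1+d_2)/2)>0$ for some fixed $t$. Then $\mu a^{-l}\ge\mathbb E(D(t)-\theta_\infty(t))_+>0$ for every $l$, again a contradiction. So the series diverges, and the upper limit is at least $\sqrt a$. ∎

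**Remark 3.** The support condition in (ii) cannot simply be dropped. If $P=1$ and $D\in\{0,d\}$, then $V_l\equiv rd$ and $Y_l=D$ in every layer, so there is no amplification.

## 4. Numerical Illustration

The values in this section come from exact formulas, not from simulation. Take one market with IID exponential demand and $L=P=4$. With returns, the variance ratio is $\sum_{j=0}^l\binom lj^2a^{2(l-j)}r^{2j}$. Without returns, it is given by Proposition 1.

| Layer $l$ | 1 | 2 | 3 | 4 | 5 | Limit |
|---|---|---|---|---|---|---|
| Variance ratio, with returns | 5 | 33 | 245 | 1921 | 15525 | $\infty$ |
| Variance ratio, without returns | 3 | 7 | 15 | 31 | 63 | $\infty$ |
| $\Phi_l$, with returns | 2.236 | 2.569 | 2.725 | 2.800 | 2.843 | 3 |
| $\Phi_l$, without returns | 1.732 | 1.528 | 1.464 | 1.438 | 1.426 | 1.414 |

By layer five, the two variances differ by a factor of about 246.

For $L=4$ and $P=19$, a setting used by Yü et al. (2022), the limit of $\bar\Phi_l$ with returns is $1.421$. Without returns it is $1.100$ for one market with exponential or clipped Gaussian demand, and $1.154$ for a power-law tail with $\alpha=3$.

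## 5. Conclusions

Forbidding returns changes the exponential rate of the bullwhip effect and what that rate depends on. The linear model amplifies a resonant frequency. The nonlinear model amplifies the excess of demand over a rising threshold, and the conservation of mean flow limits how often this can happen. Under the assumptions of Propositions 1–4, the rate $1+2L/P$ is replaced by $(1+L/P)^{1/2}$ for light tails and by $(1+L/P)^{\alpha/(2\alpha-2)}$ for power-law tails.

Several questions remain open. We prove convergence of $\Phi_l$ itself only for exponential demand. Propositions 2 and 3 give convergence of its geometric mean, and Proposition 4 gives only an upper limit. We also do not locate the depth at which the asymptotic regime begins, which may be large when demand varies little relative to its mean. Finally, networks with intra-layer links are not covered.

## Appendix: Upper Bound in Proposition 2(ii)

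Consider the serial chain with IID clipped Gaussian demand, and let $l$ be large. Put

$$z_k=a^{-k}Y_k,\qquad u_k=a^{-k}V_k,\qquad U_k(t)=\sum_{t-P<s\le t}z_k(s),\qquad\beta=a/r,\qquad\theta_0=0.$$

Eq. (1) becomes

$$u_k(t)=\max\Big\{u_k(t-1)-\frac{z_{k-1}(t)}a,\ \frac{U_{k-1}(t)}\beta\Big\},\qquad u_k(t)-u_k(t-1)=z_k(t)-\frac{z_{k-1}(t)}a.\tag{9}$$

Together with (7), this gives

$$z_k(t)\le z_{k-1}(t)\le U_{k-1}(t)\le\beta u_k(t),\qquad u_k(t-1)\le u_k(t)+\frac{z_{k-1}(t)}a\le\beta u_k(t).\tag{10}$$

If $z_k(t)>0$, then $u_k(t)=U_{k-1}(t)/\beta$. Summing the second equation of (9) over the window then shows that

$$z_k(t)>0\quad\Longrightarrow\quad U_k(t)=U_{k-1}(t)-u_k(t-P).\tag{11}$$

### A.1 Inventory positions are rarely all small

**Lemma 2.** *There is $\gamma>0$ such that $\Pr(\Theta_l\le\gamma\sqrt l)\le Ca^{-3l}$.*

The idea is that many layers can have small positions only after many unusually small orders.

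*Proof.* **Step 1: setup.** Let $T=\lceil a^{5l}\rceil$ and $\bar F(x)=\Pr(D>x)$. Choose $x_l=C_0\sqrt l$ with $T\bar F(x_l)\le a^{-3l}$. The hazard rate of $D$ on $(0,x_l]$ is at most $\kappa=C_1\sqrt l$.

In periods $1,\dots,T$, modify the demand distribution above $x_l$ so that its hazard rate there is $\kappa$. This changes any probability by at most $a^{-3l}$. The mean stays bounded below and the variance stays bounded above. From now on $\bar F$ denotes the modified tail, so that

$$\bar F(x+y)\ge e^{-\kappa y}\bar F(x)\qquad(x,y\ge0).\tag{12}$$

Let $\eta>0$ be a small constant, and set $\varepsilon=\eta/\kappa$, $\varepsilon'=\beta^P\varepsilon$ and $p=\kappa\varepsilon'=\eta\beta^P<1$. Say that layer $h\ge0$ *orders* in period $s$ if $z_h(s)>0$, and that the order is *small* if also $z_h(s)\le\varepsilon'$.

Given $\mathcal F_{s-1}$, an order has probability $\bar F(\theta_h(s))$. By (12), a small order has probability at most $p\bar F(\theta_h(s))$.

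Let $\rho$ be a stopping time, and let $\rho'$ be the first later period in which layer $h$ orders. Then

$$\mathbb E\Big[\sum_{\rho<s\le\min(\rho',T)}\bar F(\theta_h(s))\ \Big|\ \mathcal F_\rho\Big]=\Pr(\rho'\le T\mid\mathcal F_\rho)\le1.$$

Two bounds follow, both conditional on $\mathcal F_\rho$.

- **(a)** The probability that $\rho'\le T$ and the order at $\rho'$ is small is at most $p$.
- **(b)** Let $h'<h$. Count the periods $s\in(\rho,\min(\rho',T)]$ in which layer $h'$ places a small order and $\kappa(\theta_h(s)-\theta_{h'}(s))\le b$. The expected count is at most $pe^b$, since (12) gives $\bar F(\theta_{h'}(s))\le e^b\bar F(\theta_h(s))$ in such periods.

**Step 2: an order that is not small.** Let $E$ be the event that $z_l(s)>\varepsilon'$ for some $s\in[1,T-P]$. If $E$ fails, there are two cases.

In the first, layer $l$ orders at least $l$ times in this interval, and all these orders are small. By (a), this has probability at most $p^l$.

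In the second, it orders fewer than $l$ times, and (3) gives

$$\sum_{s=1}^{T-P}D(s)\le J_l(0)+la^l\varepsilon'.$$

Lemma 1 and Proposition 2(i) give $\mathbb EJ_l(0)\le a^l\,\mathbb E\Theta_l\le Cl^{3/2}a^l$. By the inequalities of Chebyshev and Markov, the second case has probability at most $Cl^{3/2}a^l/T$. Hence $\Pr(E^c)\le Ca^{-3l}$, provided that $p\le a^{-3}$.

**Step 3: small positions require many small orders.** Assume that $E$ holds and $\Theta_l(T)\le\varepsilon l/2$. Call layer $k$ *low* at time $t$ if $u_k(t)\le\varepsilon$. At least $l/2$ of the layers $1,\dots,l$ are low at $T$.

For each such layer $k$, let $s_k$ be the largest $t\le T$ such that $k$ is not low at any of $t-P,\dots,t-1$. By $E$ and (10), $s_k$ exists and lies in $[1,T]$. By maximality, layer $k$ is low at $s_k$. Its position fell in that period, so $z_{k-1}(s_k)>0$.

For each $s\in[s_k,T]$, maximality also shows that layer $k$ is low at some time in $[s,s+P-1]$. By (10),

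$$z_{k-1}(s)\le\varepsilon'\qquad(s_k\le s\le T).\tag{13}$$

Suppose that layers $k_1<\dots<k_n$ share the value $s_k=s$. All layers below $k_n$ order at $s$, so (10) and (11) give

$$0<U_{k_n-1}(s)=U_{k_1-1}(s)-\sum_{k_1\le k<k_n}u_k(s-P)\le\beta\varepsilon-(n-1)\varepsilon.$$

Thus $n<\beta+1$, and the $s_k$ take at least $l/(2\beta+2)$ distinct values.

For $s\ge\min_ks_k$, put $h(s)=\min\{k-1:s_k\le s\}$. This step function takes values $h_1>\dots>h_R$ on successive intervals $[\tau_j,\tau_{j+1})$, where $\tau_{R+1}=T+1$. Layer $h_j$ orders at $\tau_j$. Let $n_j\ge1$ be its number of orders in $[\tau_j,\tau_{j+1})$. All of them are small, by (13). Every $s_k$ is one of the periods counted, since $h(s_k)\le k-1$. Therefore

$$N:=\sum_jn_j\ge\frac l{2\beta+2}.$$

For $j<R$, put $B_j=\theta_{h_j}(\tau_{j+1})-\theta_{h_{j+1}}(\tau_{j+1})$ and $b_j=\lceil\kappa B_j\rceil$. Then

$$B_j\le\sum_{h_{j+1}<k\le h_j}u_k(\tau_{j+1}-1),$$

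and these ranges of $k$ are disjoint. By (9), the decrease of $u_k$ in period $s$ is at most $z_{k-1}(s)-z_k(s)$, which is nonnegative. The layers $k>h(s)$ thus lose at most $z_{h(s)}(s)$ in total in period $s$. Summing these losses up to time $T$ gives $\sum_jB_j\le\Theta_l(T)+N\varepsilon'$. Consequently,

$$\sum_jb_j\le\eta l/2+pN+R\le(2\beta+4)N.$$

**Step 4: counting.** Fix the integers $R$, $(h_j)$, $(n_j)$ and $(b_j)$. Count the tuples $\tau_1<\dots<\tau_R$ in $[1,T]$ with the following properties:

- layer $h_j$ orders exactly $n_j$ times in $[\tau_j,\tau_{j+1})$, including at $\tau_j$;
- all these orders are small;
- $\kappa(\theta_{h_j}-\theta_{h_{j+1}})\le b_j$ at time $\tau_{j+1}$, for $j<R$.

We bound the expected count by successive conditioning. The expected number of choices of $\tau_1$ is at most $Tp$. Given $\tau_j$, the next $n_j-1$ orders of layer $h_j$ contribute a factor $p^{n_j-1}$, by (a). The time $\tau_{j+1}$ comes after the $n_j$-th order and no later than the following one, so by (b) it contributes a factor $pe^{b_j}$. The expected count is therefore at most $Tp^Ne^{\sum b_j}$.

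For given $N$, there are at most $2^l$ choices of $(h_j)$, at most $2^N$ of $(n_j)$, and at most $2^{(2\beta+5)N+1}$ of $(b_j)$. Since $l\le(2\beta+2)N$,

$$\Pr\big(E,\ \Theta_l(T)\le\varepsilon l/2\big)\le T\sum_{N\ge l/(2\beta+2)}(C_2p)^N,$$

where $C_2$ depends only on $\beta$. For small enough $\eta$, this is at most $Ca^{-3l}$. Finally, $\varepsilon l/2=\gamma\sqrt l$ with $\gamma=\eta/(2C_1)$, and stationarity of the unmodified system completes the proof. ∎

### A.2 Completion of the proof

Return to the unmodified demand. Fix $t$, and put $t_0=t-P$ and $W=U_l(t)$. For $t_0<s\le t$, let $S_k(s)=\sum_{t_0<\tau\le s}Y_k(\tau)$. Iterating (1) gives

$$S_k(s)=\max_{t_0<\tau\le s}\big(aS_{k-1}(\tau)-f_k(\tau)\big)_+,\qquad f_k(\tau)=V_k(t_0)-r\sum_{\tau-P<\tau'\le t_0}Y_{k-1}(\tau').$$

Each $f_k(\tau)$ is $\mathcal F_{t_0}$-measurable. So, given $\mathcal F_{t_0}$, the variable $W=a^{-l}S_l(t)$ is a nondecreasing, $\sigma$-Lipschitz function of each $\xi(s)$ with $t_0<s\le t$.

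Let $\varphi$ be the standard normal density, and let $f\ge0$ be nondecreasing and $\sigma$-Lipschitz. For $x>0$, integration by parts gives

$$x\,\mathbb E[f(\xi)^2;\xi>x]\le\int_0^\infty f(y)^2\,y\,\varphi(y)\,dy=f(0)^2\varphi(0)+2\int_0^\infty ff'\varphi\le\mathbb Ef(\xi)^2+2\sigma\,\mathbb Ef(\xi).\tag{14}$$

The last step uses $f(0)^2\le2\,\mathbb Ef(\xi)^2$ and $2\varphi(0)<1$.

If $z_l(t)>0$, then (11) gives $0<W=U_0(t)-\Theta_l(t_0)$. So either $\Theta_l(t_0)\le\gamma\sqrt l$, or some $\xi(s)$ in the window exceeds $x=(\gamma\sqrt l/P-m)/\sigma$.

In the first case, use $z_l(t)\le D(t)$, independence and Lemma 2. In the second, use $z_l(t)\le W$ and apply (14) to each of the $P$ coordinates. This gives

$$\mathbb Ez_l^2\le Ca^{-3l}+\frac Px\big(\mathbb EW^2+2\sigma\,\mathbb EW\big).$$

Here $\mathbb EW=P\mu a^{-l}$ and $\mathbb EW^2\le P^2\,\mathbb Ez_l^2<\infty$. For large $l$ we have $x\ge c\sqrt l$ and $P^3/x\le1/2$. Rearranging gives $\mathbb Ez_l^2\le Ca^{-l}/\sqrt l$, that is, $\mathbb EY_l^2\le Ca^l/\sqrt l$. ∎
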